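# Minimax Testing and Variable Selection for the ARCH-$m(X)$ Model under Feedback with Bounded Conditional Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ARCH-$m(X)$ model, the conditional variance of a return depends on $d$ covariates through an unknown function $m$. We determine how large a covariate effect must be to be detectable when the covariates may react to past returns through an unknown rule. We assume that $m$ is $s$-Hölder, that the ARCH coefficients sum to less than one, and that the innovations have bounded conditional densities and eighth moments. The covariates have a bounded conditional density and visit each part of their support at a positive rate with high probability. For testing that $m$ depends only on $r<d$ given coordinates, the minimax $L^2$ separation rate is
$$
n^{-s/(2s+d-\kappa)},\qquad \kappa=\min\Big\{\frac d3,\ \frac{2s^2}{s+d},\ d-r\Big\}.
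$$
The worst case is taken over feedback rules, conditional innovation laws, and supports that are unions of grid cubes. The bounds match up to constants for all $s$, $d$ and $r$, except for a factor $(\log n)^{1/5}$ when $s=d/2$ and $r\le 2d/3$. For fixed $d$, the case $r=d-1$ gives the signal strength needed for consistent variable selection.

## 1 Introduction

Volatility models of ARCH type (Engle, 1982) are often extended by covariates such as commodity prices or returns on other markets. When these enter linearly, quasi-likelihood inference is available (Francq and Thieu, 2019), and so is consistent selection (Zambom and Saunders, 2026). Zambom and Wang (2026) let the covariates enter through an unknown function $m$. They test each covariate with a window ANOVA statistic and select variables by a false discovery rate correction. Their theory places the null function in a fixed spline space and studies local alternatives in fixed directions.

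This leaves open how weak an effect can be found by any procedure when both the effect and the contribution of the other covariates are nonparametric. For regression with independent data, the benchmark is the rate $n^{-2s/(4s+d)}$ of Ingster (1993); see Guerre and Lavergne (2002) and, for significance testing, Lundborg et al. (2024). Shi and Shah (2026) study conditional independence tests for time series.

The covariates used in volatility models are, however, rarely strictly exogenous. In the application of Zambom and Wang they include Asian and European equity returns, which respond to earlier movements of the S&P 500. Such *feedback* is known to matter. It biases least squares with many regressors (Mikusheva and Sølvsten, 2024) and can destroy identification in nonlinear panels (Bonhomme, Dano and Graham, 2023).

This paper finds the minimax rate under feedback of unknown form and unlimited memory, provided that the conditional density of the covariates is bounded above and the sample covers their support. No mixing, stationarity or lower bound on the conditional density is imposed. Under Conditions C1–C4 below, the rate for testing that only $r$ given covariates matter is
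$$
\rho_n=\max\Big\{n^{-\frac{3s}{6s+2d}},\ \ n^{-\frac{s(s+d)}{d(3s+d)}},\ \ n^{-\frac{s}{2s+r}}\Big\}.
$$
The upper bound carries an extra factor $(\log n)^{1/5}$ when $s=d/2$ and $r\le2d/3$.

The rate is always polynomially slower than Ingster's and polynomially faster than the estimation rate $n^{-s/(2s+d)}$. Each of its three terms comes from a different way in which feedback can hide an effect. The lower bound for the second term uses innovations whose conditional law varies, and that for the third uses a support with a gap.

For one covariate and Lipschitz $m$, the rate is $n^{-3/8}$, uniformly over alternatives. For comparison, the local rate of Zambom and Wang, obtained under different assumptions, is slower than $n^{-3/10}$.

Several tools are borrowed. The density bound is the smoothed-adversary condition of online learning (Rakhlin, Sridharan and Tewari, 2011; Haghtalab, Roughgarden and Shetty, 2021). Our test uses the conjugate potential of follow-the-regularized-leader (Shalev-Shwartz, 2012) and the log-determinant inequality of Lai and Wei (1982). The lower bounds split posterior beliefs as in Aumann and Maschler (1995). One of them couples the design to fine perturbations of $m$, as in Robins et al. (2009). Another lets feedback depend on local nuisance parameters, as in Bonhomme et al. (2023).

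Section 2 constructs the test and states the upper and lower bounds. Section 3 treats variable selection. The two main proofs are in the Appendix. The paper is theoretical and contains no numerical study.

## 2 Nonparametric Hypothesis Test under Feedback

### 2.1 Methodology

We observe $(\epsilon_t,\mathbf X_{t-1})$, $1\le t\le n$, from
$$
\epsilon_t=\sigma_tz_t,\qquad \sigma_t^2=\sum_{j=1}^p\alpha_j\epsilon_{t-j}^2+m(\mathbf X_{t-1}). \tag{1}
$$
Information is described by $\sigma$-fields $\mathcal F_0\subset\mathcal I_0\subset\mathcal F_1\subset\mathcal I_1\subset\cdots$, where $\epsilon_t$ is $\mathcal F_t$-measurable and $\mathbf X_t$ is $\mathcal I_t$-measurable. Put $v_t=\epsilon_t^2-\sigma_t^2$.

The covariates take values in a set $\mathcal X\subset[0,1]^d$, which need not be known. It is a union of cubes from the regular grid of side $1/k$, where $k$ is a fixed multiple of 3. We also fix $s>0$ and $B\ge200$.

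Write $x=(x',x'')$, where $x'$ holds the first $r$ coordinates and $0\le r<d$. The effect of $x''$ and the null hypothesis are
$$
\Delta(m)=\inf_{m_0}\Big(\int_{\mathcal X}\{m(x)-m_0(x')\}^2dx\Big)^{1/2},\qquad H_0:\ \Delta(m)=0 .
$$
Pure interactions therefore count as effects.

With $\kappa$ as in the abstract, $\rho_n=n^{-s/(2s+d-\kappa)}$. Let $\bar\rho_n=\rho_n(\log n)^{1/5}$ if $s=d/2$ and $r\le 2d/3$, and $\bar\rho_n=\rho_n$ otherwise. Let $h$ be the largest number of the form $1/(k2^j)$, $j\ge 0$, with $h^s\le\bar\rho_n$. Set
$$
\rho=h^s,\qquad N=nh^d,\qquad a=N\rho,\qquad b=N\rho^2,\qquad \Lambda=n\rho^2 .
$$
Thus $a^2=Nb$. The test has four tuning constants: $M,A\ge1$ and $\eta,\tau\in(0,1)$.

**Step 1: windows.** Divide $[0,1]^d$ into cubes $C$ of side $h$, called windows. Time $t$ *visits* $C$ if $\mathbf X_{t-1}\in C$. A visit is *admissible* if $t>p$, none of the preceding $p$ times visited $C$, and $\max_{1\le j\le p}|\epsilon_{t-j}|\le M$. The first $\lfloor N/(2B)\rfloor$ admissible visits, or all of them if there are fewer, are the *used times* of $C$. Steps 2 and 3 run separately in each window.

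At a used time, $U_t=(\mathbf X_{t-1},\epsilon_{t-1},\dots,\epsilon_{t-p})$ lies in $C\times[-M,M]^p$. Let $\mu$ be the uniform probability on this set, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Denote its points by $u=(x,e)$. Let $V$ be spanned by $e_1^2,\dots,e_p^2$ and the polynomials in $x$ of degree less than $s$. Let $\phi=(\phi_1,\dots,\phi_D)^T$ be an orthonormal basis of $V$.

**Step 2: pilot.** Collect used times until $\sum\phi(U_t)\phi(U_t)^T$ has smallest eigenvalue at least $\tau N$. If this happens, the window is *started*, and its later used times are its *main times*. Let $\hat P\in V$ be the least squares fit of $\epsilon_t^2$ on the pilot times, projected onto the ball $\|P\|\le B+M^2$.

**Step 3: weights.** Split $C$ into $2^{id}$ equal cubes. Let $V_i$ consist of the functions that agree with an element of $V$ over each of them. Let $\Pi_i$ be the orthogonal projection onto $V_i$, with $\Pi_{-1}=0$. Let $J\ge0$ be the least integer with $2^{-Js}\le b$. For $f\in V_J$ define
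$$
\|f\|_*^2=\|f\|^2+\frac1\omega\sum_{i=0}^J2^{i(s+d/2)}\|(\Pi_i-\Pi_{i-1})f\|^2,\qquad \omega=\sum_{i=0}^J2^{i(d/2-s)} .
$$
The Appendix shows that, for a constant $c_0\ge1$,
$$
\sup|f|^2\le c_0Nb^2\|f\|_*^2. \tag{2}
$$
Let $H(y)=y^2/(4b)$ for $|y|\le2b$ and $H(y)=|y|-b$ otherwise. For a linear functional $\nu$ on $V_J$, put
$$
\Phi(\nu)=\max_{f\in V_J}\Big\{\nu(f)-a\int H(f)\,d\mu-\frac{c_0Aa}2\|f\|_*^2\Big\},
$$
and let $f_\nu$ be the unique maximizer.

The window keeps functionals $\nu^0,\dots,\nu^D$, initially zero. Their inputs are
$$
y_t^0=\epsilon_t^2-\hat P(U_t),\qquad y_t^j=\phi_j(U_t)/a\quad(1\le j\le D).
$$
At a main time $t$, form $O_t=\{u:\max_j|f_{\nu^j}(u)|\le b\}$ from the current functionals. There are three cases.

* *Scoring*, if $U_t\notin O_t$. For each $j$ with $|f_{\nu^j}(U_t)|>b$, set $w_t^j=(A/a)\operatorname{sign}f_{\nu^j}(U_t)$ and subtract the functional $f\mapsto w_t^jf(U_t)$ from $\nu^j$.
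* *Training*, if $U_t\in O_t$ and $\mu(O_t)\ge\eta$. Let $R_t\in 1_{O_t}V$ be determined by $\langle R_t,P\rangle=P(U_t)$ for all $P\in V$. Add $y_t^j\langle R_t,\cdot\rangle$ to each $\nu^j$.
* *Idle*, otherwise. Nothing changes.

Weights that are not assigned are zero. Let $\iota_t$ indicate training times. For $P=\sum_jP_j\phi_j$, write $w_t[P]=a\sum_{j\ge1}P_jw_t^j$ and $\nu[P]=a\sum_{j\ge1}P_j\nu^j$.

**Step 4: null fit.** Let $V^0$ be spanned by the $e_j^2$ and the polynomials in $x'$ of degree less than $s$. For each side $h_j=2^jh\le1/k$, $j\ge0$, divide $[0,1]^r$ into cubes of that side. For each such cube, take a basis of $V^0$ that is orthonormal for the uniform probability on its product with $[-M,M]^p$. Multiply the basis by $h_j^s$ and extend it by zero. Stack all these functions in a vector $\psi$, and put
$$
\hat Q=\hat\beta^T\psi,\qquad \hat\beta=\arg\min_\beta\Big[\sum_{t\text{ used}}\{\epsilon_t^2-\beta^T\psi(U_t)\}^2+|\beta|^2\Big].
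$$
On each window, $\hat Q$ belongs to $V^0\subset V$.

The test statistic is a weighted sum of the null residuals:
$$
T_n=\sum_{C\text{ started}}\ \sum_{t\text{ main in }C}\big(w_t^0+w_t[\hat P-\hat Q]\big)\{\epsilon_t^2-\hat Q(U_t)\}. \tag{3}
$$
The reason for Step 3 is that the final functionals satisfy, for all $f\in V_J$,
$$
\sum_tw_t^jf(U_t)=\sum_t\iota_ty_t^j\langle R_t,f\rangle-\nu^j(f). \tag{4}
$$
The potential $\Phi$ keeps the last term small, wherever the feedback sends the covariates. The mean part of (3) is therefore close to a sum of squares.

### 2.2 Asymptotic Results

We use the following conditions.

**C1.** $\alpha_j\ge0$, $\sum_j\alpha_j\le1-1/B$, and the initial values of $\epsilon$ are fixed and bounded by $B$. On $[0,1]^d$, $1/B\le m\le B$. The derivatives of $m$ up to order $\lceil s\rceil-1$ are bounded by $B$, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

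**C2.** Given $\mathcal I_{t-1}$, $z_t$ has mean 0, variance 1, a density bounded by $B$, and eighth moment at most $B$.

**C3.** Given $\mathcal F_t$, $\mathbf X_t$ has a density bounded by $B$.

**C4.** Each cube $C\subset\mathcal X$ of volume $|C|\ge(\log n)/n$ receives at least $n|C|/B$ visits with probability at least $1-\delta$.

By Chebyshev's inequality, C4 holds for large $n$ if the marginal densities are at least $2/B$ on $\mathcal X$ and the visit counts have variance $O(n|C|)$.

Let $\mathcal P_n(\delta)$ be the class of all models (1) satisfying C1–C4, over all allowed sets $\mathcal X$. Constants below may depend on $p,d,r,s,k,B$ and the stated error levels. "Large $n$" is meant uniformly over the class.

**Theorem 1.** *Let $\gamma\in(0,1)$. There are tuning constants and a constant $c_1$ with the following properties. Define $\pi=\min\{1,c_1\Lambda/T_n\}$ if $T_n>0$, and $\pi=1$ otherwise.*

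1. *Under C1, C2 and $H_0$, $E|T_n|\le c_1\Lambda$ for large $n$. Hence $P(\pi\le q)\le q$ for all $q\in(0,1)$.*
2. *Let $\delta\le\gamma/16$. For each $q\in(0,1)$ there is $c_2$ such that, for large $n$, $P(\pi\le q)\ge1-\gamma$ for every model in $\mathcal P_n(\delta)$ with $\Delta(m)\ge c_2\bar\rho_n$.*

**Theorem 2.** *Let $\gamma,\delta\in(0,1)$. There is $c>0$ such that, for large $n$, every test satisfies*
$$
\sup_{\mathcal P_n(\delta):\,\Delta(m)=0}P(\text{reject})+\sup_{\mathcal P_n(\delta):\,\Delta(m)\ge c\rho_n}P(\text{accept})\ge1-\gamma .
$$
*This remains true when the $\alpha_j$ are known. It also remains true under the following restrictions.*

1. *If $\kappa=d/3$, one may require $\mathcal X=[0,1]^d$ and i.i.d. standard normal $z_t$.*
2. *If $\kappa=2s^2/(s+d)$, one may require $\mathcal X=[0,1]^d$.*
3. *If $\kappa=d-r$, one may require i.i.d. standard normal $z_t$.*

Both theorems are proved in the Appendix.

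**Remark 1.** The value $d/3$ comes from a trade-off. Weights of size $1/a$ leave a remainder of order $a\rho$ in (4), against a signal $N\rho^2$ per window. They also produce total noise $\sqrt n/a$, against a total signal $n\rho^2$. With $h^{-d}$ windows, the total signal must therefore be of order $(h^{-d})^{2/3}$. The classical ANOVA threshold is $(h^{-d})^{1/2}$.

**Remark 2.** The least favourable feedback rules depend on $m$ and $n$ and are not stationary, so faster rates may be possible in narrower models. In particular, we do not claim that the second term of $\rho_n$ is optimal for i.i.d. innovations, or that the third is optimal when the support is the whole cube. The test uses $s$ and $B$, and its constants are conservative.

## 3 Test-Based Variable Selection

In this section $d$ is fixed and $r=d-1$. Let $\Delta_\ell(m)$ be the effect obtained by taking $x''=x_\ell$, and let $I_0=\{\ell:\Delta_\ell(m)>0\}$. Let $\pi_\ell$ be the corresponding $p$-value. Let $\hat I$ be the set rejected by the procedure of Benjamini and Yekutieli (2001) at level $q$, whose step-up thresholds are $jq/(d\sum_{i\le d}i^{-1})$, $1\le j\le d$.

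**Theorem 3.** *Let $\gamma\in(0,1)$ and $0<\delta\le\gamma/(32d)$. There are constants $0<c<c'$ such that the following holds for large $n$.*

1. *With $q=\gamma/(2d)$ and suitable tuning constants, $P(\hat I=I_0)\ge1-\gamma$ for every model in $\mathcal P_n(\delta)$ such that $\Delta_\ell(m)\ge c'\bar\rho_n$ for all $\ell\in I_0$.*
2. *Every selection rule fails with probability at least $(1-\gamma)/2$ in the worst case over models in $\mathcal P_n(\delta)$ such that $\Delta_\ell(m)\ge c\rho_n$ for all $\ell\in I_0$.*

*Proof.* Apply Theorem 1 with $\gamma/(2d)$ in place of $\gamma$. An irrelevant covariate can be selected only if $\pi_\ell\le q$, which has probability at most $\gamma/(2d)$. A relevant one is selected whenever $\pi_\ell\le q/d^2$. For large $c'$ this fails with probability at most $\gamma/(2d)$. A union bound gives part 1.

Every function used to prove Theorem 2 is a uniformly vanishing perturbation of $1+d^{-1}\sum_{\ell\le r}x_\ell$. For these functions, $\Delta_1,\dots,\Delta_{d-1}$ are bounded away from zero. A selection rule gives a test by rejecting when it selects covariate $d$, and part 2 follows. ∎

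Suppose now that $\delta=\delta_n\to0$ and that the relevant effects are at least $L_n\bar\rho_n$, for a given sequence $L_n\to\infty$. Letting $\gamma$ tend to zero slowly enough gives $P(\hat I=I_0)\to1$ uniformly.

## 4 Appendix

### 4.1 Proof of Theorem 1

The symbol $\lesssim$ hides constants that do not depend on $n$, the window or the model. They may depend on the tuning constants unless we say otherwise.

**Scales.** We use the relations
$$
b\to0,\qquad \frac N{\log n}\to\infty,\qquad \Lambda\gtrsim h^{-r}+\log^2n,\qquad \frac n{a^2}\lesssim\Lambda^2,\qquad 1\le\omega\lesssim b\sqrt N. \tag{5}
$$
If $\bar\rho_n=\rho_n$, then $b\asymp h^\kappa$, $N\asymp h^{\kappa-2s}$ and $\Lambda\asymp h^{\kappa-d}$. The first four relations follow from $0<\kappa<2s$, $\kappa\le d-r$ and $3\kappa\le d$. For the last, there are three cases.

* If $s>d/2$, then $\omega\asymp1$ and $Nb^2\asymp h^{3\kappa-2s}\to\infty$.
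* If $s<d/2$, then $\omega\asymp b^{1-d/(2s)}$, and the relation is equivalent to $\kappa\le2s^2/(s+d)$.
* If $s=d/2$ and $r>2d/3$, then $\omega\lesssim\log n$, while $Nb^2$ grows polynomially.

In the remaining case, $N=\Lambda\asymp(n\log n)^{2/5}$ and $b\asymp n^{-1/5}(\log n)^{4/5}$. Then $b\sqrt N\asymp\log n$, and (5) again holds. Note that (5) implies $a^{-2}\lesssim b$.

**Approximation.** Norms on the rescaled finite-dimensional space $V$ are equivalent, so $\sup|f|\lesssim2^{id/2}\|f\|$ on $V_i$. Summing over levels and applying Cauchy–Schwarz gives $\sup|f|\lesssim\omega\|f\|_*$ on $V_J$. This proves (2), with $c_0$ independent of the tuning constants.

Write $\sigma_t^2=F(U_t)$, where $F(x,e)=\sum_j\alpha_je_j^2+m(x)$. Taylor's theorem gives $\sup|F-\Pi_iF|\lesssim\rho2^{-is}$. Hence $g=F-\Pi_0F$ and $\bar g=\Pi_JF-\Pi_0F$ satisfy
$$
\sup|g|+\sup|\bar g|+\|\bar g\|_*\lesssim\rho,\qquad \sup|g-\bar g|\lesssim b\rho . \tag{6}
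$$
Also $\|P\|_*^2\le2\|P\|^2$ for $P\in V$. At used times, $E(v_t\mid\mathcal I_{t-1})=0$ and $E(v_t^4\mid\mathcal I_{t-1})\lesssim1$.

The unit sphere of $V$ is compact, and a nonzero polynomial vanishes only on a null set. So there is $\vartheta=\vartheta(\eta)\in(0,1)$ with
$$
\mu(|P|\le\vartheta)\le\eta/2\qquad\text{for all }P\in V\text{ with }\|P\|=1. \tag{7}
$$
At training times it follows that $\int_{O_t}P^2d\mu\ge\vartheta^2\eta\|P\|^2/2$. Thus $R_t$ exists and $\sup|R_t|\lesssim1$.

**Lemma 1.** *We have $\Phi\ge0$ and $\Phi(0)=0$. Moreover:*

*(a) $|\nu(f)|\lesssim\{\Phi(\nu)+a\}\|f\|_*$ for all $f\in V_J$.*

*(b) Each scoring update of $\nu^j$ lowers $\Phi(\nu^j)$ by at least $Ab/(2a)$.*

*(c) If $R$ is bounded and vanishes outside $\{|f_\nu|\le b\}$, then*
$$
\Phi(\nu+\langle R,\cdot\rangle)\le\Phi(\nu)+\langle R,f_\nu\rangle+\frac{\|R\|^2}a\big(b+1\{\sup|R|>a/2\}\big).
$$

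*Proof.* The first two claims are immediate. For (a), insert $\pm f/\|f\|_*$ in the definition of $\Phi$ and use $H(y)\le|y|$.

Let $D_H(y',y)=H(y')-H(y)-H'(y)(y'-y)\ge0$. The first-order condition for $f_\nu$ gives
$$
\Phi(\nu+\nu')-\Phi(\nu)-\nu'(f_\nu)=\max_{f\in V_J}\Big\{\nu'(f)-a\int D_H(f_\nu+f,f_\nu)\,d\mu-\frac{c_0Aa}2\|f\|_*^2\Big\}. \tag{8}
$$
For a scoring update, $\nu'(f_\nu)\le-Ab/a$. Dropping the integral and using (2) bounds (8) by
$$
\frac{(A/a)^2c_0Nb^2}{2c_0Aa}=\frac{Ab}{2a}.
$$
This proves (b).

For (c), dropping the integral bounds (8) by $\|R\|^2/a$. Suppose now that $\sup|R|\le a/2$. The convex conjugate of $H$ is $z\mapsto bz^2$ on $[-1,1]$, and $|H'(y)|\le1/2$ for $|y|\le b$. Therefore
$$
\sup_{y'}\{z(y'-y)-D_H(y',y)\}=bz^2\qquad(|y|\le b,\ |z|\le1/2).
$$
Drop the last term in (8) and maximize pointwise with $z=R/a$. This gives the bound $b\|R\|^2/a$. ∎

Put $\tilde P=\hat P-\Pi_0F$ in a started window, and $\tilde P=0$ otherwise.

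**Lemma 2.** *In each window, $E\|\tilde P\|^2\lesssim1/N$. The final functionals satisfy $E\Phi(\nu^0)^2\lesssim a^2$ and $\Phi(\nu^j)\lesssim a$ for $j\ge1$. The expected number of scoring times is at most $c_3N/A$, where $c_3$ does not depend on $A$.*

*Proof.* No constant in this proof depends on $A$. The normal equations give
$$
\|\tilde P\|\lesssim N^{-1}\Big|\sum_{t\text{ pilot}}\phi(U_t)v_t\Big|+\rho .
$$
The sum is a martingale with variance $\lesssim N$, and $\rho^2=b/N$. This proves the first claim.

Let $n_j$ be the number of scoring updates of $\nu^j$, and let $f_t^j$ be its maximizer just before time $t$. Summing Lemma 1(b) and (c) gives
$$
\Phi(\nu^j)+\frac{Ab}{2a}n_j\le\sum_t\iota_t\{y_t^j\langle R_t,f_t^j\rangle+q_t^j\}, \tag{9}
$$
where $|\langle R_t,f_t^j\rangle|\lesssim b$ and, for a constant $c>0$,
$$
0\le q_t^j\lesssim a^{-1}(y_t^j)^2\big(b+1\{|y_t^j|>ca\}\big).
$$
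For $j\ge1$ we have $|y_t^j|\lesssim1/a$. The right side of (9) is then $\lesssim Nb/a=a$.

For $j=0$, write $y_t^0=v_t+(g-\tilde P)(U_t)$. In the linear part of (9), $v_t$ contributes a martingale with variance $\lesssim Nb^2\le a^2$. The rest of the linear part is $\lesssim Nb(\rho+\|\tilde P\|)$, which has $L^2$ norm $\lesssim a$.

Since $\hat P$ is bounded, $y_t^0$ has a bounded conditional fourth moment. Hence
$$
E(q_t^0\mid\mathcal I_{t-1})\lesssim\frac{b+a^{-2}}a\lesssim\frac ba,\qquad E\{(q_t^0)^2\mid\mathcal I_{t-1}\}\lesssim a^{-2}.
$$
So $\sum_t\iota_tq_t^0$ has $L^2$ norm $\lesssim Nb/a+\sqrt N/a\lesssim a$, by (5).

Both terms on the left of (9) are nonnegative. The bounds on $\Phi$ follow, and $En_j\lesssim a^2/(Ab)=N/A$. ∎

Call a window *good* if $\sum_t\iota_t\phi(U_t)\phi(U_t)^T$ has smallest eigenvalue at least $\tau N$.

**Lemma 3.** *Under C1–C4 with $\delta\le\gamma/16$, the tuning constants can be chosen so that, for large $n$, each window in $\mathcal X$ is good with probability at least $1-\gamma/8$.*

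*Proof.* Induction gives $E\epsilon_t^2\le B^2$. By C3, the expected number of inadmissible visits to $C$ is at most $N\{pB^3/M^2+o(1)\}$. By C4 and Markov's inequality, we can choose $M$ so that $C$ has all $\lfloor N/(2B)\rfloor$ used times with probability at least $1-\delta-\gamma/32$.

Given $\mathcal F_{t-p-1}$, the vector $U_t$ has density at most $B^{1+3p/2}$. This follows from C2, C3 and the bound $\sigma^2\ge1/B$. If $t$ is used, the state of the window has not changed since time $t-p-1$. Consequently, for any sets $\mathcal E_t$ determined by that state and satisfying $\mu(\mathcal E_t)\le\eta$,
$$
E\,\#\{t\text{ used}:U_t\in\mathcal E_t\}\le B'\eta N,\qquad B'=B^{1+3p/2}(2M)^p. \tag{10}
$$
In particular, (10) bounds the expected number of idle times.

Next consider either the pilot times or the training times, with running matrix $\Gamma=\sum\phi(U_t)\phi(U_t)^T$. Call such a time *early* if the smallest eigenvalue of $\Gamma$ is below $\tau N$ just before it. Let $o$ be a corresponding unit eigenvector. By (7) and (10), the expected number of early times with $|o^T\phi(U_t)|\le\vartheta$ is at most $B'\eta N$.

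Every other early time raises $\log\det(\tau N\,\mathrm{Id}+\Gamma)$ by at least $\vartheta^2/(4\tau N)$. The total increase is at most $D\log(1+\sup|\phi|^2/\tau)$. The number of these times is therefore at most $\ell(\tau)N$, where
$$
\ell(\tau)=4D\vartheta^{-2}\tau\log(1+\sup|\phi|^2/\tau)\to0\qquad(\tau\to0).
$$

If the window is not good, each of its used times is early, idle or scoring. The expected number of such times is at most $N\{3B'\eta+2\ell(\tau)+c_3/A\}$. Choose $\eta$ small, then $\tau$ small, then $A$ large. By Markov's inequality, this number reaches $\lfloor N/(2B)\rfloor$ with probability at most $\gamma/32$. ∎

We turn to the null fit. Let $m_0(x')$ be the average of $m$ over $\{x'':(x',x'')\in\mathcal X\}$, and zero where this set is empty. It attains the infimum defining $\Delta=\Delta(m)$. It is $s$-Hölder on each grid cube of side $1/k$.

Let $Q_j$ be the piecewise projection of $\sum_i\alpha_ie_i^2+m_0(x')$ onto $V^0$ at side $h_j$, and put $Q^*=Q_0$. We have $\sup|Q_j-Q_{j+1}|\lesssim h_j^s$. Telescoping gives $Q^*=\beta^{*T}\psi$ with bounded coefficients, so that
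$$
|\beta^*|^2\lesssim\sum_jh_j^{-r}\lesssim\Lambda .
$$
In each window put $P^*=\Pi_0F-Q^*$. Define
$$
S^2=N\sum_{C\subset\mathcal X}\|P^*\|^2,\qquad \Xi^2=|\hat\beta-\beta^*|^2+N\sum_{C\text{ started}}\|\hat Q-Q^*\|^2 .
$$
The approximation bounds give $S^2\lesssim n\Delta^2+\Lambda$.

**Lemma 4.** *We have $E\Xi^2\lesssim\Lambda+S^2$. Moreover, summing over all main times,*
$$
E\Big|\sum_tv_t\big\{w_t[Q^*-\hat Q]+\iota_t(Q^*-\hat Q)(U_t)\big\}\Big|\lesssim\sqrt{\Lambda(\Lambda+S^2)} .
$$

*Proof.* Let $x_t$ be bounded $\mathcal I_{t-1}$-measurable vectors that vanish at unused times. Put $Y_t=\sum_{i\le t}x_iv_i$ and $G_t=\mathrm{Id}+\sum_{i\le t}x_ix_i^T$. Then
$$
Y_t^TG_t^{-1}Y_t\le Y_{t-1}^TG_{t-1}^{-1}Y_{t-1}+2v_tx_t^TG_t^{-1}Y_{t-1}+v_t^2x_t^TG_t^{-1}x_t ,
$$
and $x_t^TG_t^{-1}x_t\le\log(\det G_t/\det G_{t-1})$. Hence $E\,Y_n^TG_n^{-1}Y_n\lesssim E\log\det G_n$.

We apply this twice: with $x_t=\psi(U_t)$ at used times, and with $x_t=w_t[\psi]+\iota_t\psi(U_t)$ at main times. In both cases a coordinate of level $j$ is $\lesssim h_j^s$, and it is nonzero at most $nh_j^r$ times. Hadamard's inequality gives
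$$
\log\det G_n\lesssim\sum_jh^{-r}2^{-jr}\{1+j+\log(1+\Lambda h^r)\}\lesssim\Lambda .
$$
Here the sum converges geometrically if $r\ge1$, and it is $O(\log^2n)$ if $r=0$.

For the first choice of $x_t$,
$$
G_n(\hat\beta-\beta^*)=Y_n+\sum_{t\text{ used}}x_t(F-Q^*)(U_t)-\beta^* .
$$
The pilot stopping rule gives $\Xi^2\lesssim(\hat\beta-\beta^*)^TG_n(\hat\beta-\beta^*)$. Therefore
$$
\Xi^2\lesssim Y_n^TG_n^{-1}Y_n+\sum_{t\text{ used}}(F-Q^*)^2(U_t)+|\beta^*|^2 ,
$$
and the right side has expectation $\lesssim\Lambda+S^2$.

For the second choice, $|w_t[P]|\lesssim\|P\|$ implies $(\hat\beta-\beta^*)^TG_n(\hat\beta-\beta^*)\lesssim\Xi^2$. The sum in the lemma equals $(\beta^*-\hat\beta)^TY_n$, so Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 1.* In a started window put $P=\Pi_0F-\hat Q$. The weight in (3) and the associated functional are
$$
w_t=w_t^0+w_t[\tilde P+P],\qquad \nu=\nu^0+\nu[\tilde P+P].
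$$
The residual in (3) is $v_t+(g+P)(U_t)$, and so is the corresponding combination of the inputs $y_t^j$. Applying (4) with $f=\bar g+P$, the window's contribution to $T_n$ equals
$$
\sum_tw_tv_t+\sum_tw_t(g-\bar g)(U_t)+\sum_t\iota_t\{v_t+(g+P)(U_t)\}\{\langle R_t,\bar g\rangle+P(U_t)\}-\nu(\bar g+P).
$$

Let $Z=\Phi(\nu^0)+a+a^2\|\tilde P\|$. Lemma 2 gives $EZ^2\lesssim a^2$. We have $|w_t|\lesssim a^{-1}+\|\tilde P\|+\|P\|$, and Lemmas 1(a) and 2 give $|\nu(f)|\lesssim(Z+a^2\|P\|)\|f\|_*$. Using (6), the contribution is therefore
$$
\begin{aligned}
&\sum_t\iota_tP(U_t)^2+\sum_tv_t\{w_t^0+w_t[\tilde P]+\iota_t\langle R_t,\bar g\rangle\}\\
&\qquad+\sum_tv_t\{w_t[P]+\iota_tP(U_t)\}+O\big(Z(\rho+\|P\|)+Nb\|P\|^2\big).
\end{aligned} \tag{11}
$$

Sum (11) over started windows, and call the sum of the first terms $T^0$. The other terms are bounded as follows.

* The second terms form one martingale. Its variance is $\lesssim n(a^{-2}+N^{-1}+\rho^2)\lesssim\Lambda^2$.
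* In the third terms, write $P=P^*+(Q^*-\hat Q)$. The deterministic part $P^*$ gives a martingale with variance $\lesssim S^2$. Lemma 4 bounds the other part.
* For the last terms, use Cauchy–Schwarz together with $E\sum_CZ^2/N\lesssim\Lambda$ and $N\sum_{C\text{ started}}\|P\|^2\lesssim S^2+\Xi^2$.

Altogether,
$$
E|T_n-T^0|\lesssim\Lambda+\sqrt{\Lambda n}\,\Delta+bn\Delta^2. \tag{12}
$$
Under $H_0$ we also have $ET^0\lesssim S^2+E\Xi^2\lesssim\Lambda$. This and Markov's inequality prove part 1. Conditions C3 and C4 were not used.

For part 2, group the windows in $\mathcal X$ into columns with the same $x'$-cube. In window $C$, decompose $\Pi_0F=F_C+F_C^\perp$, with $F_C\in V^0$ and $F_C^\perp\perp V^0$. The fit $\hat Q$ is the same element of $V^0$ throughout a column. So, in a column of $L$ windows,
$$
\sum_{C\text{ good}}\|P\|^2\ge\sum_{C\text{ good}}\|F_C^\perp\|^2+\frac1{2L}\sum_{C,C'\text{ good}}\|F_C-F_{C'}\|^2 .
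$$
Let $\mathcal D$ be $N$ times the sum of the right side over all columns. Then $T^0\ge\tau\mathcal D$.

Let $\mathcal D_0$ be the value of $\mathcal D$ when all windows are good. It equals $N\sum_{\text{columns}}\min_{Q\in V^0}\sum_C\|\Pi_0F-Q\|^2$. For any columnwise choice of $Q$, the average of $F-Q$ over $e$ is $m$ minus a function of $x'$. Hence $\mathcal D_0^{1/2}\ge\sqrt n\,\Delta-O(\sqrt\Lambda)$, by (6).

The summands of $\mathcal D_0$ are nonnegative and deterministic, and each involves at most two windows. Lemma 3 gives $E(\mathcal D_0-\mathcal D)\le\gamma\mathcal D_0/4$. So $\mathcal D\ge\mathcal D_0/2$ with probability at least $1-\gamma/2$. On this event $T^0\ge\tau n\Delta^2/4$, provided $\Delta\ge c_2\bar\rho_n$ with $c_2$ large.

By (12) and $b\to0$, for large $c_2$ and $n$ we have $|T_n-T^0|\le\tau n\Delta^2/8$ with probability at least $1-\gamma/2$. On both events, $T_n\ge\tau c_2^2\Lambda/8$. This exceeds $c_1\Lambda/q$ for large $c_2$. ∎

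### 4.2 Proof of Theorem 2

Fix any $\alpha_j$ allowed by C1, and zero initial values. Put
$$
m_*(x)=1+\frac1d\sum_{\ell\le r}x_\ell,\qquad \sigma_{0t}^2=\sum_j\alpha_j\epsilon_{t-j}^2+m_*(\mathbf X_{t-1}).
$$
Given $\mathcal I_{t-1}$, let $\epsilon_t/\sigma_{0t}$ have density $\mathsf p_u$, where $u=(m-m_*)(\mathbf X_{t-1})/\sigma_{0t}^2$. We use two families with mean 0 and variance $1+u$.

* The *Gaussian family* is $\mathsf p_u=N(0,1+u)$. It makes the $z_t$ i.i.d. standard normal.
* The *linear family* is $\mathsf p_u=(1+u\chi)\mathsf p_0$. Here $\mathsf p_0$ is standard normal, and $\chi$ is bounded and even, with $\int\chi\mathsf p_0=0$ and $\int z^2\chi\mathsf p_0=1$.

Both satisfy C2 for small $u$.

In this subsection, let $1/h$ be an even integer with $h^s\asymp\rho_n$. Let $b=h^\kappa$ and $\theta=ch^s$, where $c$ is a small constant. Then
$$
nh^d\theta^2\asymp c^2b. \tag{13}
$$
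Fix a nonzero smooth function with values in $[0,1]$ and compact support inside the unit cube. Let $K_C$ be its rescaling to a cube $C$.

Each $\mathbf X_t$ will be obtained from an independent *proposal*, which is either kept or translated. Proposals and coin outcomes are revealed to the statistician, which can only help a test. The field $\mathcal F_t$ contains everything generated before the proposal for $\mathbf X_t$. Two operations are used throughout.

*Update.* Let $\zeta\in\{\pm1\}$ have posterior mean $\bar\zeta$. After an observation $Y$ with likelihoods $\mathsf p_{u_\pm}$, the posterior mean is
$$
\bar\zeta_{\rm new}=\tanh(\operatorname{artanh}\bar\zeta+L/2),\qquad L=\log(\mathsf p_{u_+}/\mathsf p_{u_-})(Y).
$$
Suppose the true density of $Y$ is $\mathsf p_u$, and $u,u_+,u_-$ are all $O(\theta)$. In either family, Taylor expansion gives $|EL|+EL^2\lesssim\theta^2$. Since $\tanh^2$ has bounded first and second derivatives,
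$$
E\bar\zeta_{\rm new}^2\le\bar\zeta^2+O(\theta^2). \tag{14}
$$

*Reset.* Toss a coin whose success probability is $2|\bar\zeta|/(1+|\bar\zeta|)$ if $\zeta=\operatorname{sign}\bar\zeta$, and zero otherwise. Then set $\bar\zeta=0$. Under the posterior, success has probability $|\bar\zeta|$ and reveals $\zeta$. Given failure, $\zeta$ is again uniform, because both signs have mass $(1-|\bar\zeta|)/2$. On success, we say that the cube carrying $\zeta$ is *retired*.

**Case 1: $\kappa=d/3$.** Here $s\ge d/2$. Use the Gaussian family and $\mathcal X=[0,1]^d$. Give independent uniform signs $\zeta_C$ to the cubes of side $h$ in $\{x_d\le1/2\}$, and let
$$
m=m_*+\theta\sum_C\zeta_CK_C .
$$
The perturbation vanishes for $x_d>1/2$, so $\Delta(m)\ge\|m-m_*\|_{L^2}/\sqrt2\gtrsim\theta$.

Proposals are uniform on $[0,1]^d$. A proposal in a retired cube is translated by $1/2$ in the last coordinate, and all others are kept. The conditional density is at most 2.

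Start from $\bar\zeta_C=0$. After each visit to $C$, update it with $u_\pm=\pm\theta K_C(\mathbf X_{t-1})/\sigma_{0t}^2$, and reset if $|\bar\zeta_C|>b$. The likelihood factorizes over the signs. Hence, under the prior, $\bar\zeta_C$ is the posterior mean of $\zeta_C$ until retirement.

The null model has $m=m_*$ and the same recursion, except that the reset coin succeeds with probability $|\bar\zeta_C|$.

We check C4 for the null and for every fixed choice of signs. By (14), the expected sum of $\bar\zeta_C^2$ over the resets of $C$ is $\lesssim nh^d\theta^2$. Each reset succeeds with probability at most $2|\bar\zeta_C|\le2\bar\zeta_C^2/b$. By (13),
$$
P(C\text{ is retired})\lesssim c^2. \tag{15}
$$
A cube of volume $\mathsf v\ge(\log n)/n$ receives a binomial number of proposals with mean $n\mathsf v$. The expected number translated away is $\lesssim c^2n\mathsf v$. Chebyshev's and Markov's inequalities give C4 for small $c$.

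Proposals and coins have the same conditional laws under the null and under the prior mixture. The predictive density of $\epsilon_t/\sigma_{0t}$ under the mixture is
$$
\frac{1+\bar\zeta}2\mathsf p_u+\frac{1-\bar\zeta}2\mathsf p_{-u},\qquad |u|\le\theta,\quad |\bar\zeta|\le b.
$$
Since $\int\mathsf p_u\mathsf p_{u'}/\mathsf p_0=(1-uu')^{-1/2}$, its $\chi^2$ divergence from $\mathsf p_0$ is
$$
\frac{1+\bar\zeta^2}{2\sqrt{1-u^2}}+\frac{1-\bar\zeta^2}{2\sqrt{1+u^2}}-1\lesssim b^2\theta^2+\theta^4 .
$$
By the chain rule, the Kullback–Leibler divergence of the mixture from the null is
$$
\lesssim nb^2\theta^2+n\theta^4\lesssim c^2h^{3\kappa-d}+o(1)=c^2+o(1),
$$
where we used $\theta\lesssim n^{-3/10}$. Pinsker's inequality completes this case for small $c$.

**Case 2: $\kappa=2s^2/(s+d)$.** Now the term $nb^2\theta^2$ may diverge, and we cancel it with a second, finer perturbation. The value of $\kappa$ gives $b\theta\asymp cn^{-s/d}$.

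Use the linear family. Divide $[0,1]^d$ into fine cubes $C'$ of side $h_1\asymp(c'/n)^{1/d}$, where $c'$ is a small constant. Give them independent uniform signs $\xi_{C'}$. Let $\tilde K_{C'}$ be rescalings of a fixed smooth function, equal to 1 on $C'$ and supported in the concentric cube of side $3h_1$. Put
$$
m=m_*+\theta\sum_CK_C\Big(\zeta_C+2b\sum_{C'}\xi_{C'}\tilde K_{C'}\Big).
$$
The perturbation has Hölder norm $\lesssim c+b\theta h_1^{-s}$. So C1 holds if $c$ is small enough, given $c'$. Since $b\to0$, we still have $\Delta(m)\gtrsim\theta$.

Call a proposal *fresh* if no earlier proposal lies within sup-distance $3h_1$. Proposals with $x_d>1/2$ are kept. A fresh proposal $x\in C\cap C'$, with $C$ not retired, is kept with probability
$$
\frac12\Big(1-\frac{\bar\zeta_C\,\xi_{C'}}{2b}\Big)\in\Big[\frac14,\frac34\Big].
$$
All other proposals are translated as in Case 1. The conditional density is again at most 2. After a visit to $C$, update with
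$$
u_\pm=\theta K_C(x)(\pm1-\bar\zeta_C)/\sigma_{0t}^2,
$$
and reset if $|\bar\zeta_C|>b$. The null model has $m=m_*$ and the same recursion, with keeping probability $1/2$ and reset success probability $|\bar\zeta_C|$.

We show by induction that the prior mixture equals the null law. The fine signs whose bumps are nonzero at a fresh proposal have never been used. They are therefore uniform and independent of the past and of the $\zeta_C$. So the proposal is kept with probability $1/2$, whatever the $\zeta_C$ are.

Given that it is kept, $\xi_{C'}$ has mean $-\bar\zeta_C/(2b)$, and the other relevant fine signs have mean zero. By linearity of $\mathsf p_u$, the observation has density $\mathsf p_{u_\pm}$ given $\zeta_C=\pm1$. Thus the update is the true Bayes update, and the $\zeta_C$ remain conditionally independent. Averaging over $\zeta_C$ gives exactly $\mathsf p_0$. The reset coins also have the same conditional law, which completes the induction.

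It remains to check C4 for fixed signs and for the null. Bound (14), and hence (15), holds for each of these models. Generate the keeping decisions from independent uniform variables. In a cube of volume $\mathsf v$, the number of proposals whose uniform variable is at most $1/4$ is binomial with mean $n\mathsf v/4$. Each of these is kept unless it is not fresh or lies in a retired cube. The expected number of exceptions is $\lesssim(c'+c^2)n\mathsf v$. Choosing $c'$ and then $c$ small gives C4.

**Case 3: $\kappa=d-r$.** Here $r\ge1$ and $nh^r\theta^2\asymp c^2$. Use the Gaussian family. Let $\mathcal X$ be the union of the lower slab $\{x_d\le1/3\}$ and the upper slab $\{x_d\ge2/3\}$. Let $\lambda(x_d)$ be a fixed smooth function equal to 0 on the lower slab and 1 on the upper slab. With $C$ ranging over the cubes of side $h$ in $[0,1]^r$, put
$$
m(x)=m_*(x)+\theta\sum_CK_C(x')\big\{\zeta_C(1-\lambda(x_d))+\zeta_C'\lambda(x_d)\big\}.
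$$
Under both of the following priors, the $\zeta_C$ are independent uniform signs.

* Under the null prior, $\zeta'_C=\zeta_C$, so $\Delta(m)=0$.
* Under the alternative prior, the $\zeta'_C$ are new independent uniform signs. With probability tending to one, at least a quarter of the pairs differ, and then $\Delta(m)\gtrsim\theta$.

For the first $\lfloor n/2\rfloor$ observations, sample uniformly from the lower slab and update the $\bar\zeta_C$ as in Case 1, without resets. Then reset every cube once. Afterwards, draw proposals uniformly from the upper slab. Translate a proposal to the lower slab if its $x'$ lies in a retired cube.

The conditional density is at most 3. By (14), $E\bar\zeta_C^2\lesssim c^2$ at the reset, for all fixed signs. So each cube is retired with probability $\lesssim c$, and C4 follows as in Case 1.

Up to and including the resets, the two priors give the same law to the data. Later observations over a retired cube depend on $\zeta_C$, which has been revealed. Later observations over a surviving cube depend only on $\zeta'_C$. Given the history at the reset, the $\zeta'_C$ of the surviving cubes are independent uniform signs under both priors. The two mixtures are therefore identical, and the two error probabilities of any test sum to at least $1-o(1)$.

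In each case the alternatives have $\Delta(m)\gtrsim\theta\asymp c\rho_n$, which proves the theorem. ∎
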